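\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}\def\P{\mathbb P}\def\E{\mathbb E}\def\W{\mathbb W}\def\Q{\mathbb Q}
\def\d{\mathrm d}\def\e{\mathrm e}\def\1{\mathbf 1}\def\na{\nabla}
\def\<{\langle}\def\>{\rangle}\def\ep{\varepsilon}\def\si{\sigma}
\def\Var{\operatorname{Var}}\def\sF{\mathscr F}\def\CC{\mathsf C}
\def\cH{\mathcal H}\def\cD{\mathcal D}\def\cB{\mathcal B}\def\cS{\mathcal S}
\def\cO{\mathcal O}\def\cN{\mathcal N}
\allowdisplaybreaks

\title{\bf The sharp range of TCI for SDEs with singular dissipative drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove $T_p(C)$ under the uniform metric, for every $1\le p<2$, for time-homogeneous SDEs in dimension $d\ge2$. The diffusion coefficient is uniformly elliptic with gradient in $L^q$, $d<q<\infty$, and the drift is an $L^q$ function plus a term that is dissipative of polynomial order or grows linearly. Suo, Yuan and Zhang obtained the case $p=1$. The range $p<2$ is sharp: for every $d\ge2$ and every superlinear order, we construct a smooth dissipative drift with additive noise for which $T_2(C)$ fails for all initial points and all time horizons.
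\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a Polish space $(E,\rho)$ and $p\ge1$, put
\[
\W_p(\mu,\nu)=\inf_{\pi}\Big(\int\rho(x,y)^p\,\pi(\d x,\d y)\Big)^{1/p},
\qquad H(\nu|\mu)=\int\log\frac{\d\nu}{\d\mu}\,\d\nu .
\]
Here $\pi$ runs over the couplings of $\mu$ and $\nu$, and $H(\nu|\mu)=\infty$ unless $\nu\ll\mu$. The transportation cost-information inequality (TCI) $T_p(C)$ for $\mu$ reads
\[
\W_p(\mu,\nu)\le\sqrt{2CH(\nu|\mu)}\quad\text{for all }\nu .
\]
We write $\CC_p(\mu)\in[0,\infty]$ for the best constant. It is nondecreasing in $p$.

Talagrand \cite{T} proved $T_2(C)$ for Gaussian measures, and Djellout, Guillin and Wu \cite{DGW} studied TCIs for laws of SDEs. Under the uniform metric, $T_2(C)$ has been obtained for Lipschitz or monotone drifts \cite{U}, for some scalar equations with measurable drift \cite{BT}, and for bounded or suitably integrable drifts \cite{BMT}; see \cite{BL} for recent adapted versions. Suo, Yuan and Zhang \cite{SYZ} proved $T_2(C)$ for bounded Dini perturbations of Lipschitz drifts. They also considered a singular drift plus a term satisfying only the one-point condition $\<x,b(x)\>\le-\kappa_1|x|^{2+r}+\kappa_2$ and a matching growth bound. For this class they obtained $T_1(C)$, using the Gaussian integrability criterion of \cite{DGW}.

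One might expect $T_2(C)$ for this class too. For a gradient drift and additive noise, the one-point condition with $r\ge0$ gives $T_2(C)$ for the invariant measure \cite{CGW}. For non-gradient drifts, Poincar\'e and log-Sobolev inequalities for the invariant measure are available under two-point conditions \cite{M,MW}.

The aim of this paper is to find how far the $T_1(C)$ theorem of \cite{SYZ} can be improved. For $d\ge2$ we show that its assumptions imply $T_p(C)$ exactly when $p<2$. They give $\CC_p\le C(2-p)^{-A}$ for some $A$. On the other hand, for each $r>0$ there is a smooth drift with additive noise in this class for which $\CC_p\ge c(2-p)^{-(2r+2)/(r+2)}$. In this example even the one-time marginals and the invariant measure have no Poincar\'e inequality. We know of no earlier TCI with $p>1$ for the whole class, and of no earlier counterexample to $T_2(C)$ within it.

The upper bound does not use the usual Girsanov coupling. We delay a path, by resampling one short piece at a time, until it has been pushed out of the time interval. For the lower bound we place a rotating ring at every dyadic scale, and use a test function that records when the path passes along a ring.

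Section 2 relates $T_p(C)$ to Poincar\'e-type inequalities on a Polish space. Section 3 states the two theorems, which are proved in Sections 4 and 5.

\section{A general result}

For a Lipschitz function $g$ on $E$, let $|\na g|(x)=\limsup_{y\to x}|g(y)-g(x)|/\rho(x,y)$ be its slope. Put $p'=p/(p-1)$. Inequality \eqref{WP} below is a weak Poincar\'e inequality in the sense of \cite{RW}. The proof of the next lemma combines known devices: dyadic truncation, Ledoux's interpolation \cite{L}, a splitting of the density as in \cite{CG}, and linearization as in \cite{OV}.

\begin{lem}\label{gen}
Let $\mu$ be a probability measure on $E$, and let $g$ range over the bounded Lipschitz functions.
\begin{enumerate}
\item[(1)] Suppose that $\mu(\e^{c\rho(o,\cdot)^2})<\infty$ for some $c>0$ and $o\in E$, and that for some $K,A\ge1$
\begin{equation}\label{WP}
\Var_\mu(g)\le K\log^A(1/s)\,\mu(|\na g|^2)+s\|g\|_\infty^2,\qquad 0<s\le\tfrac12 .
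\end{equation}
Then there is $C$ such that $\CC_p(\mu)\le C(2-p)^{-A}$ for all $p\in[1,2)$.
\item[(2)] If $p\in(1,2]$ and $\CC_p(\mu)<\infty$, then $\Var_\mu(g)\le2\CC_p(\mu)\|\na g\|_{L^{p'}(\mu)}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We may assume $p\ge3/2$, so that $2<p'\le3$. We first prove
\begin{equation}\label{2p}
\Var_\mu(g)\le K_p\|\na g\|_{p'}^2,\qquad K_p=C(2-p)^{-A}.
\end{equation}
Splitting $g$ at a median, we may assume $g\ge0$ and $\mu(g=0)\ge1/2$, and bound $\mu(g^2)$. For $j\in\mathbb Z$ let $a_j=\mu(g\ge2^j)$ and $E_j=\{2^j\le g\le2^{j+1}\}$. When $a_j>0$, apply \eqref{WP} to $(g-2^j)^+\wedge2^j$ with $s=a_j/16$:
\[
\tfrac12\,4^ja_{j+1}\le K\log^A(16/a_j)\,\mu(|\na g|^2\1_{E_j})+4^ja_j/16 .
\]
After summation in $j$, the last term is half of the left side. Put $U(x)=\mu(g\ge g(x))$. Then $U\le a_j$ on $E_j$, so
\[
\mu(g^2)\le4\sum_j4^ja_j\le C\mu\big(|\na g|^2\log^A(16/U)\big).
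\]
Since $\mu(U\le t)\le t$, we have $\|\log^A(16/U)\|_k\le Ck^A$ for $k\ge1$. H\"older's inequality with $k=p/(2-p)$ gives \eqref{2p}.

Next let $f$ be a bounded probability density. For bounded Lipschitz $\phi$ put $Q_t\phi(x)=\inf_y\{\phi(y)+\rho(x,y)^p/(pt^{p-1})\}$. On any metric space, $\partial_tQ_t\phi\le-|\na Q_t\phi|^{p'}/p'$ at every point, for a.e.\ $t$ \cite[Section 3]{AGS}. Let
\[
f_t=f+(1-t)^{p'}(1-f)\ge(1-t)^{p'},\qquad n_t=(1-t)\|\na Q_t\phi\|_{p'} .
\]
By \eqref{2p}, $p'\ge2$ and Young's inequality,
\[
\frac{\d}{\d t}\mu(f_tQ_t\phi)\le-\frac{n_t^{p'}}{p'}+p'\sqrt{K_p}\,\|f-1\|_2\,n_t
\le\frac1p\big(p'\sqrt{K_p}\,\|f-1\|_2\big)^p .
\]
Integration over $[0,1]$ and Kantorovich duality yield
\begin{equation}\label{chi}
\W_p(f\mu,\mu)^2\le9K_p\|f-1\|_2^2 .
\end{equation}

Finally let $f$ be any density with $H:=\mu(f\log f-f+1)<\infty$. Put $\ep=\mu((f-2)^+)$ and $\tilde f=(f\wedge2)+\ep$. Then $\ep\le1\wedge CH$, and $\tilde f$ is a density with $\|\tilde f-1\|_2^2\le CH$. If $\ep>0$, the density $\bar f=(f-2)^+/\ep$ has entropy at most $\log(1/\ep)+CH/\ep$. Leave the mass $(f\wedge2)\mu$ in place and move the rest through $o$. The entropy inequality and Gaussian integrability give
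\[
\W_p(f\mu,\tilde f\mu)^2\le2\ep^{2/p}\mu\big((1+\bar f)\rho(o,\cdot)^2\big)
\le C\ep^{2/p}\Big(1+\log\frac1\ep+\frac H\ep\Big)\le\frac{CH}{2-p}.
\]
Together with \eqref{chi} for $\tilde f$, this proves (1).

(2) Let $\nu=(1+\ep(g-\mu(g)))\mu$ with $\ep$ small, so that $H(\nu|\mu)\le\ep^2\Var_\mu(g)$. Let $L_\delta(x)=\sup_{0<\rho(x,y)<\delta}|g(y)-g(x)|/\rho(x,y)$. Using an optimal coupling,
\[
\ep\Var_\mu(g)=\nu(g)-\mu(g)\le\|L_\delta\|_{p'}\W_p(\mu,\nu)+2\|g\|_\infty\delta^{-p}\W_p(\mu,\nu)^p .
\]
Apply the TCI, divide by $\ep$, and let $\ep\to0$ and then $\delta\to0$.
\end{proof}

Below, $W$ is a $d$-dimensional Brownian motion and $\mu(f;B)=\mu(f\1_B)$. Spaces of paths on compact intervals carry the uniform metric. The positive constants $c,C$ may change from line to line. They may depend on the coefficients, the initial point $x$ and the horizon $T$.

\section{TCI for SDEs with singular dissipative coefficients}

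\subsection{$T_p(C)$ for $p<2$}

Consider the time-homogeneous SDE
\begin{equation}\label{sde}
\d X_t=b(X_t)\,\d t+\si(X_t)\,\d W_t,\qquad X_0=x\in\R^d .
\end{equation}
Fix $q\in(d,\infty)$. We use the assumptions of \cite[Section 3.2]{SYZ}.
\begin{enumerate}
\item[$(H^b)$] $b=b_1+b_2$, where $b_1\in L^q(\R^d)$ and $b_2$ is measurable. Either $b_2$ has at most linear growth, or for some $r>-1$ and $\kappa_1,\kappa_2,\kappa_3>0$
\begin{equation}\label{diss}
\<y,b_2(y)\>\le-\kappa_1|y|^{2+r}+\kappa_2,\qquad|b_2(y)|\le\kappa_3(1+|y|^{1+r}).
\end{equation}
\item[$(H^\si)$] $\si$ is continuous, $\na\si\in L^q(\R^d)$, and $c_0^{-1}I\le\si\si^*\le c_0I$ for some $c_0\ge1$.
\end{enumerate}
By Morrey's inequality, $\si$ is H\"older continuous of order $\beta:=1-d/q$. Equation \eqref{sde} has a unique global strong solution \cite[Theorem 2.10]{XZ}. We denote its law by $\P^x$, and its law on $C([0,T];\R^d)$ by $\P^x_T$.

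\begin{thm}\label{upper}
Assume $(H^b)$ and $(H^\si)$. If $d=1$, assume also $q\ge2$. There is $A\ge1$, depending only on $d$, $q$ and the growth exponent of $b_2$, with the following property. For every $x\in\R^d$ and $T>0$ there is $C$ such that
\[
\W_p(\Q,\P^x_T)^2\le\frac{C}{(2-p)^A}\,H(\Q|\P^x_T)
\]
for all $p\in[1,2)$ and all probability measures $\Q$ on $C([0,T];\R^d)$.
\end{thm}

\subsection{Failure of $T_2(C)$}

\begin{thm}\label{lower}
Let $d\ge2$, $r>0$ and $\si=I$. There is $b=b_2\in C^\infty(\R^d;\R^d)$ satisfying \eqref{diss} such that the following hold for every $x\in\R^d$ and $T>0$.
\begin{enumerate}
\item[(1)] Let $\mu$ be the law of $X_T$ or the invariant probability measure. There is no finite $C$ such that $\Var_\mu(f)\le C\mu(|\na f|^2)$ for all $f\in C_c^\infty(\R^d)$.
\item[(2)] There is $c>0$ such that
\[
\CC_p(\P^x_T)\ge c\,(2-p)^{-\frac{2r+2}{r+2}},\qquad1\le p<2 .
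\]
\end{enumerate}
In particular, by Theorem \ref{upper}, $\CC_p(\P^x_T)<\infty$ if and only if $p<2$.
\end{thm}

\begin{rem}
For this drift, $\CC_p(\P^x_T)$ lies between two negative powers of $2-p$. We do not determine the exact power. The example needs $d\ge2$ and $r>0$, and we make no claim about $T_2(C)$ in the other cases.
\end{rem}

\section{Proof of Theorem \ref{upper}}

\subsection{Removal of the singular part}

We use Zvonkin's transformation as in \cite[Section 5]{SYZ}; see \cite[Theorem 7.5 and Lemma 7.6]{XZ}. For large $\lambda$ there is $u\in W^{2,q}$ with $\|u\|_\infty+\|\na u\|_\infty\le1/2$ such that, for $\Phi(y)=y+u(y)$, the process $\Phi(X)$ solves the SDE with coefficients
\[
(\lambda u+\na\Phi\,b_2)\circ\Phi^{-1}\quad\text{and}\quad(\na\Phi\,\si)\circ\Phi^{-1}.
\]
The new diffusion coefficient satisfies $(H^\si)$. The map induced by $\Phi$ on paths is bi-Lipschitz, so it changes $\CC_p$ by a factor of at most $4$. Moreover, $T_1(C)$ holds for every horizon \cite[Section 3.2]{SYZ}, and it is equivalent to Gaussian integrability \cite[Theorem 2.3]{DGW}. We may therefore assume that \eqref{sde} is non-explosive, that $(H^\si)$ holds, and that for some $\ell\ge1$
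\begin{equation}\label{red}
|b(y)|\le C(1+|y|)^\ell,\qquad\E\exp\Big(c\sup_{t\le3T}|X_t|^2\Big)<\infty .
\end{equation}
By Lemma \ref{gen}, it remains to prove \eqref{WP} for $\P^x_T$. Put $a=\si\si^*$, and fix
\[
\frac1{2+\beta}<\alpha<\frac12,\quad\kappa=(2+\beta)\alpha-1,\quad k_0>\frac4{1-2\alpha},\quad0<\gamma<(1-2\alpha)\wedge\frac{\kappa}{2+2\ell}.
\]
Note that $\gamma<\kappa<\alpha\beta$.

\subsection{Poincar\'e inequalities for guided bridges}

For $0<h\le3T$ and $y,z\in\R^d$, consider the guided equation of Delyon and Hu \cite{DH},
\begin{equation}\label{guide}
\d Y_t=\frac{z-Y_t}{h-t}\,\d t+\si(Y_t)\,\d W_t,\qquad Y_0=y,\quad t<h .
\end{equation}
Equivalently,
\begin{equation}\label{N}
Y_t=z+\frac{h-t}h(y-z)+N_t,\qquad N_t=(h-t)\int_0^t\frac{\si(Y_s)}{h-s}\,\d W_s .
\end{equation}
The BDG inequality gives $\|N_t-N_s\|_k\le C\sqrt{k|t-s|}$ for $k\ge2$, and $Y$ extends continuously by $Y_h=z$. Let $G^h_{y,z}$ be its law on the space $E^h_{y,z}$ of continuous paths from $y$ to $z$ in time $h$.

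We join two independent copies of $Y$ by the Maurey--Pisier rotation \cite{P}. Let $W'$ be an independent copy of $W$. For $\theta\in[0,\pi/2]$, let $Y^\theta$ and $N^\theta$ be driven by $W\cos\theta+W'\sin\theta$, and put $\Xi=\sup_{\theta,\,t<h}|N^\theta_t|/(h-t)^\alpha$.

\begin{lem}\label{rot}
Equation \eqref{guide} has a unique strong solution. The curve $\theta\mapsto Y^\theta\in E^h_{y,z}$ has an absolutely continuous version, with metric speed $v_\theta$. Uniformly in $h,y,z$ and $k\ge k_0$,
\[
\Big(\E\int_0^{\pi/2}v_\theta^k\,\d\theta\Big)^{1/k}+h^\alpha\|\Xi\|_k\le C\sqrt{kh}\,\exp(Chk^{2/\beta}).
\]
\end{lem}

\begin{proof}
The substitution $M_u=u(Y_{h-1/u}-z)$, $u\ge1/h$, turns \eqref{guide} into $\d M_u=\si(z+M_u/u)\,\d\tilde W_u$, which is weakly well posed. For $u_0\ge1/h$, the process $(u_0^{-1/2}M_{u_0v})_{1\le v\le2}$ solves a driftless SDE. Its coefficient is uniformly elliptic and $\beta$-H\"older in space, with constants independent of $u_0,h,z$. The transition density of such an SDE over a time $\tau\le1$ is at most $C\tau^{-d/2}$ \cite[Theorem 1.2]{MPZ}. Hence the transition density of $M$ from time $u'$ to time $u$ is at most $C(u-u')^{-d/2}$; for $u'<u/2$, use the Markov property at $u/2$.

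It follows that the conditional density of $Y_t$ given $\sF_s$ is at most $C((t-s)^{-1}+(h-t)^{-1})^{d/2}$. As $q\ge2$, for $f\in L^q$ we get
\[
\E\Big[\int_s^tf(Y_v)^2\,\d v\,\Big|\,\sF_s\Big]\le C\|f\|_q^2(t-s)^\beta .
\]
We now argue as in the stability estimates for Sobolev coefficients; see \cite{Z}. Take for $f$ a multiple of the maximal function of $\|\na\si\|$, so that $\|\si(w)-\si(w')\|\le|w-w'|(f(w)+f(w'))$. Khasminskii's lemma on intervals of length $c\lambda^{-1/\beta}$ gives
\begin{equation}\label{kh}
\E\exp\Big(\lambda\int_0^hf(Y_t)^2\,\d t\Big)\le2\exp(Ch\lambda^{1/\beta}),\qquad\lambda>0 .
\end{equation}

Let $\ep>|\theta-\theta'|$ and $\xi_t=|Y^\theta_t-Y^{\theta'}_t|^2+kh\ep^2$. The drift in \eqref{guide} is monotone, so It\^o's formula gives $\log(\xi_t/\xi_0)\le B_t+L_t$. Here $L$ is a local martingale with $\<L\>\le4B$, and
\[
B_t=C\int_0^t\Big(f(Y_s^\theta)^2+f(Y_s^{\theta'})^2+\frac1{kh}\Big)\d s .
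\]
Write $\e^{kL/2}=\mathcal E^{1/4}\e^{k^2\<L\>/2}$, where $\mathcal E$ is the stochastic exponential of $2kL$. The maximal inequality gives $\E\sup\mathcal E^{1/2}\le2$. By the Cauchy--Schwarz inequality, $\E\sup(\xi/\xi_0)^{k/2}\le(2\E\e^{Ck^2B_h})^{1/2}$. Using \eqref{kh} and letting $\ep\downarrow|\theta-\theta'|$, we obtain
\begin{equation}\label{stab}
\Big\|\sup_t|Y^\theta_t-Y^{\theta'}_t|\Big\|_k\le\Gamma_k|\theta-\theta'|,\qquad\Gamma_k=C\sqrt{kh}\exp(Chk^{2/\beta}).
\end{equation}
Applied to two solutions with the same noise, this computation proves pathwise uniqueness. Strong existence follows from the Yamada--Watanabe theorem.

The field $(\theta,v)\mapsto N^\theta_{hv}$ on $[0,\pi/2]\times[0,1]$ is thus $\frac12$-H\"older in $L^k$, with constant $C\Gamma_k$. By Kolmogorov's chaining argument, its $\alpha$-H\"older seminorm has $L^k$ norm at most $C\Gamma_k\sum_{n\ge0}2^{n(\alpha-1/2+2/k)}\le C\Gamma_k$. Since $N_h^\theta=0$, this bounds $\Xi$.

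Finally, the sums $\sum_i\|Y^{\theta_{i+1}}-Y^{\theta_i}\|_\infty^k/(\theta_{i+1}-\theta_i)^{k-1}$ increase along dyadic partitions. By \eqref{stab} their means are at most $\frac\pi2\Gamma_k^k$. By F.~Riesz's criterion the curve is absolutely continuous, and $\int v_\theta^k\,\d\theta$ is at most the limit of these sums.
\end{proof}

The next lemma is a form of the Delyon--Hu formula for our rough coefficients. Let $\varphi_h(y,z)$ be the density of the Gaussian law $N(0,ha(z))$ at $y-z$. Clearly
\begin{equation}\label{gauss}
\varphi_h\le(h'/h)^{d/2}\varphi_{h'},\qquad h\le h'.
\end{equation}
Let $\cH_\Lambda$ be the set of $\omega\in C([0,h];\R^d)$ with $|\omega_t-\omega_h|\le\Lambda(h-t)^\alpha$ for all $t$.

\begin{lem}\label{dis}
For $0<h\le3T$ there is a measurable function $S$ on $C([0,h];\R^d)$ such that
\begin{equation}\label{DH}
\P^y_h(\d\omega)=\int_{\R^d}\varphi_h(y,z)\,\e^{S(\omega)}G^h_{y,z}(\d\omega)\,\d z,\qquad y\in\R^d .
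\end{equation}
Moreover, for $\Lambda,\lambda\ge1$,
\begin{equation}\label{S}
G^h_{y,z}\big(\e^{\lambda|S|};\cH_\Lambda\big)\le2\exp\big(C_\Lambda\lambda^2(1+|z|)^{2\ell}h^\kappa\big).
\end{equation}
\end{lem}

\begin{proof}
Write $G=G^h_{y,z}$, $V_t=(Y_t-z)/(h-t)$ and $\Delta_t=a(Y_t)^{-1}-a(z)^{-1}$. On $[0,t]$ with $t<h$, both \eqref{sde} and \eqref{guide} are non-explosive and have locally bounded drifts. Girsanov's theorem and It\^o's formula for $\log\varphi_{h-t}(Y_t,z)$ give
\begin{equation}\label{gir}
\varphi_{h-t}(\omega_t,z)\,\P^y(\d\omega)=\varphi_h(y,z)\,\e^{S_t}G(\d\omega)\quad\text{on }\sF_t,
\end{equation}
where, with $a,b,\si$ evaluated at $Y_s$,
\begin{align*}
S_t={}&\int_0^t\<a^{-1}b+\Delta_sV_s,\si\,\d W_s\>\\
&+\int_0^t\Big(\frac{\operatorname{tr}(\Delta_sa)}{2(h-s)}-\frac12\<\Delta_sV_s,V_s\>-\<a^{-1}b,V_s\>-\frac12\<a^{-1}b,b\>\Big)\d s .
\end{align*}
Let $\tau=\inf\{s:|Y_s-z|>\Lambda(h-s)^\alpha\}\wedge h$. Before $\tau$ we have
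\[
|V_s|\le\Lambda(h-s)^{\alpha-1},\qquad\|\Delta_s\|\le C_\Lambda(h-s)^{\alpha\beta},\qquad|b|\le C_\Lambda(1+|z|)^\ell .
\]
So, up to $\tau$, the quadratic variation of the first integral and the total variation of the second are at most $C_\Lambda(1+|z|)^{2\ell}h^\kappa$. Since $G(\cH_\Lambda)\to1$ as $\Lambda\to\infty$, the limit $S=\lim_{t\uparrow h}S_t$ exists $G$-a.s., and \eqref{S} follows. We take a version jointly measurable in $(y,z,\omega)$ and substitute $(y,z)=(\omega_0,\omega_h)$.

As $\ep\to0$, the integrals of $\varphi_\ep(w,\cdot)$ over $\R^d$ and over $\{|z-w|\le\ep^\alpha\}$ both tend to $1$, uniformly in $w$. Integrate \eqref{gir} in $z$ and let $t\uparrow h$. By Fatou's lemma, the right side of \eqref{DH} is at most the left side on each $\sF_s$ with $s<h$, and hence on $\sF_h$.

It remains to see that the right side has mass one. Suppose that $\omega$ has $\alpha$-H\"older seminorm $[\omega]_\alpha\le\Lambda-1$ and that $|z-\omega_t|\le(h-t)^\alpha$. Then $\tau\ge t$. So \eqref{gir} gives
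\[
\P_h^y([\omega]_\alpha\le\Lambda-1)\le\lim_{t\uparrow h}\int\varphi_h(y,z)G(\e^{S_t};\tau\ge t)\,\d z=\int\varphi_h(y,z)G(\e^S;\cH_\Lambda)\,\d z .
\]
The limit is justified because only $|z-y|\le\Lambda h^\alpha$ contributes, and there $\e^{S_{t\wedge\tau}}$ is uniformly bounded in $L^2(G)$. Now let $\Lambda\to\infty$.
\end{proof}

Call $(y,z)$ \emph{$h$-admissible} if $|y-z|\le h^\alpha$ and $|z|\le h^{-\gamma}$. For short bridges we need very small errors. For long bridges near $x$, an estimate in probability is enough.

\begin{lem}\label{loc}
Let $G=G^h_{y,z}$, and let $g$ be a bounded Lipschitz function on $E^h_{y,z}$.
\begin{enumerate}
\item[(1)] If $h$ is small, $(y,z)$ is $h$-admissible and $k=h^{-\gamma}$, then
\begin{gather}
G(|S|>1)+G\big(\e^S;\cH_2\cap\{|S|>1\}\big)\le C\e^{-k},\label{small}\\
\Var_G(g)\le G(\e^S|\na g|^2)+4\e^{-k}\|g\|_\infty^2 .\label{short}
\end{gather}
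\item[(2)] For each $\ep>0$ there is $C_\ep$ with the following property. If $h\le3T$, $y=x$, $|z-x|\le h^\alpha$, $m$ is a $G$-median of $g$, and $F$ is bounded and measurable, then
\[
G\Big(|F-m|^2>C_\ep\,G\big(\e^S(|\na g|^2+|g-F|^2)\big)\Big)\le\ep .
\]
\end{enumerate}
\end{lem}

\begin{proof}
In both cases $|y-z|\le h^\alpha$. By \eqref{N}, on $\{\Xi\le\Lambda-1\}$ every $Y^\theta$ lies in $\cH_\Lambda$. On this event,
\begin{equation}\label{IJ}
|g(Y^0)-g(Y^{\pi/2})|^2\le\Big(\int_0^{\pi/2}|\na g|(Y^\theta)v_\theta\,\d\theta\Big)^2\le IJ,
\end{equation}
where
\[
I=\int_0^{\pi/2}(\e^S|\na g|^2)(Y^\theta)\,\d\theta,\qquad J=\int_0^{\pi/2}v_\theta^2\,(\e^{-S}\1_{\cH_\Lambda})(Y^\theta)\,\d\theta .
\]
Each $Y^\theta$ has law $G$, and $Y^0,Y^{\pi/2}$ are independent. Thus $\E I=\frac\pi2G(\e^S|\na g|^2)$ and
\[
\|J\|_k\le C\Big(\E\int v_\theta^{4k}\,\d\theta\Big)^{1/(2k)}G(\e^{2k|S|};\cH_\Lambda)^{1/(2k)} .
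\]

(1) Take $\Lambda=2$. By the choice of $\gamma$, both $hk^{2/\beta}$ and $k^2(1+|z|)^{2\ell}h^\kappa$ are bounded. So $G(\e^{2k|S|};\cH_2)\le C$ by \eqref{S}. Lemma \ref{rot} gives $\|\Xi\|_k\le C\sqrt k\,h^{1/2-\alpha}$ and $\|J\|_k\le Ckh$. Both are at most $1/\e$ for small $h$. Hence $\P(\Xi>1)\le\e^{-k}$ and $\P(J>1)\le\e^{-k}$. Now \eqref{small} follows from Markov's inequality, and \eqref{short} from \eqref{IJ}.

(2) Take $k=k_0$. Here $z$ is bounded, so $\|\Xi\|_k\le C$, $\|J\|_k\le C_\Lambda$ and $G(\e^{|S|};\cH_\Lambda)\le C_\Lambda$. Choose $\Lambda$ large, and then apply Markov's inequality to $I$ and $J$. For suitable $C'_\ep$,
\[
\P\big(|g(Y^0)-g(Y^{\pi/2})|^2>C'_\ep G(\e^S|\na g|^2)\big)\le\ep/4,\qquad G(S<-C'_\ep)\le\ep/4 .
\]
The first bound controls $g-m$, since $G(|g-m|>t)\le2\P(|g(Y^0)-g(Y^{\pi/2})|>t)$. The second, with Markov's inequality for $\e^S|g-F|^2$, controls $g-F$.
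\end{proof}

\subsection{Delaying a path}

Fix a bounded Lipschitz function $g$ on $C([0,T];\R^d)$. We regard $g$ and $|\na g|$ as functions of paths on $[0,\infty)$. For small $\delta>0$ put
\[
\ep_\delta=\exp(-\delta^{-\gamma/2}),\qquad\cD=\E|\na g|^2(X)+\ep_\delta\|g\|_\infty^2 .
\]
Constants below do not depend on $g$ or $\delta$. Write $*$ for concatenation of paths, and set
\[
F_{u,h}(\omega,\zeta)=\int g(\omega|_{[0,u]}*w*\zeta)\,G^h_{\omega_u,\zeta_0}(\d w).
\]
The slope of the integrand as a function of $w$ is at most $|\na g|(\omega|_{[0,u]}*w*\zeta)$.

Call $w\in C([0,h];\R^d)$ \emph{regular} if $(w_0,w_h)$ is $h$-admissible and $|S(w)|\le1$. For $u\le2T$ and $h\le\sqrt\delta$,
\begin{equation}\label{reg}
\P(\text{the piece of $X$ on $[u,u+h]$ is not regular})\le C\exp(-h^{-\gamma})\le C\ep_\delta .
\end{equation}
To see this, put $k=h^{-\gamma}$. By \eqref{red}, $\sup_{t\le3T}|X_t|\le k$ outside an event of probability $C\e^{-k}$. The drift part of the piece then has $\alpha$-H\"older seminorm at most $Ck^\ell h^{1-\alpha}\le1/2$. The seminorm of the martingale part has $L^k$ norm at most $C\sqrt k\,h^{1/2-\alpha}\le1/(2\e)$. So, outside an event of probability $C\e^{-k}$, the piece has admissible endpoints and lies in $\cH_2$. Now \eqref{DH} and \eqref{small} give \eqref{reg}.

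The second estimate in the next lemma compares $X$ with a copy delayed by $\delta$. Its proof is in the spirit of the canonical path method \cite{DS}, and it relies on time homogeneity.

\begin{lem}\label{shift}
For $0\le u\le2T$,
\begin{align}
\E|g(X)-F_{u,h}(X,X_{u+h+\cdot})|^2&\le C\cD,\qquad h\in\{2\delta,3\delta\},\label{res}\\
\E|g(X)-F_{u,2\delta}(X,X_{u+\delta+\cdot})|^2&\le C\delta^{-2}\cD .\label{del}
\end{align}
\end{lem}

\begin{proof}
Condition on $X|_{[0,u]}$, and let $y=X_u$. By \eqref{DH}, the piece $w$ on $[u,u+h]$ and the future $\zeta$ have joint law
\begin{equation}\label{joint}
\int\varphi_h(y,z)\,\e^{S(w)}G^h_{y,z}(\d w)\,\P^z(\d\zeta)\,\d z .
\end{equation}
For regular $w$, bound $\e^{S(w)}$ by $\e$ and apply \eqref{short}. By \eqref{joint} the gradient term integrates to at most $\e\,\E|\na g|^2(X)$. With \eqref{reg}, this proves \eqref{res}.

Let $X^{(u)}$ be obtained from $X$ by replacing the piece on $[u,u+\delta]$ with a sample of $G^{2\delta}_{X_u,X_{u+\delta}}$. Thus $X^{(u)}_t=X_{t-\delta}$ for $t\ge u+2\delta$. Consider the event that the removed and the inserted pieces are both regular. By \eqref{reg}, \eqref{red} and \eqref{small}, its complement has probability at most $C\ep_\delta$. On this event the conditional law of the inserted piece and the future is at most
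\[
\e^2\int\varphi_\delta(y,z)\,\e^{S(w)}G^{2\delta}_{y,z}(\d w)\,\P^z(\d\zeta)\,\d z .
\]
By \eqref{gauss} and \eqref{joint}, the law of $X^{(u)}$ on this event is therefore at most $2^{d/2}\e^2\,\P^x$. Hence \eqref{res} remains true, with a larger $C$, when $X$ is replaced by any $X^{(u')}$ with $u'\le2T$.

Let $u<T$. The paths $X^{(u)}$ and $X^{(u+\delta)}$ agree outside $(u,u+3\delta)$, so they give the same value to $F_{u,3\delta}$ in \eqref{res}. Therefore $\|g(X^{(u)})-g(X^{(u+\delta)})\|_2\le C\sqrt\cD$. Since $g(X^{(u')})=g(X)$ for $u'\ge T$, summation gives $\|g(X^{(u)})-g(X)\|_2\le C\delta^{-1}\sqrt\cD$ for every $u$. Conditioning on $X$ yields \eqref{del}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
Let $s_i=\sqrt\delta+i\delta$, and let $n\le C/\delta$ be the first index with $s_n\ge2T$. Let $m$ be a median of $g(X)$. Fix a path $\zeta$ whose initial point $z$ satisfies $|z-x|\le s_0^\alpha$. Put $G_i=G^{s_i}_{x,z}$, and let $m_i$ be a median of $g_i:=g(\,\cdot*\zeta)$ under $G_i$. We compare $m_0$ with $m$ through $m_1,\dots,m_n$.

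\emph{Step 1: neighbouring laws overlap.} Let $i<n$ and $u_i=s_i-\delta$. By \eqref{N},
\[
G_i(|\omega_t-z|^2)\le(s_i-t)^2|x-z|^2/s_0^2+C(s_i-t).
\]
So, by Girsanov's theorem, the entropy of $G_i$ relative to $G_{i+1}$ on $\sF_{u_i}$ is at most
\[
C\int_0^{u_i}\frac{\delta^2\,G_i(|\omega_t-z|^2)}{(s_i-t)^4}\,\d t\le C\Big(\frac{\delta|x-z|^2}{s_0^2}+1\Big)\le C .
\]
The entropy of $\P^x$ relative to $G_n$ on $\sF_T$ is at most $C\E\int_0^T(|b(X_t)|^2+|X_t-z|^2)\,\d t\le C$. Recall that $\nu(B)\log(1/\mu(B))\le H(\nu|\mu)+\log2$. Hence there is $\ep\in(0,1/2)$, independent of $\delta,i,\zeta$, such that
\begin{equation}\label{over}
\begin{aligned}
G_i(B)\ge\tfrac12&\ \Longrightarrow\ G_{i+1}(B)>\ep,&&B\in\sF_{u_i},\\
\P^x(B)\ge\tfrac12&\ \Longrightarrow\ G_n(B)>\ep,&&B\in\sF_T .
\end{aligned}
\end{equation}
We use Lemma \ref{loc}(2) with this $\ep$.

\emph{Step 2: comparison of the medians.} The function $F_i=F_{u_i,2\delta}(\cdot,\zeta)$ is $\sF_{u_i}$-measurable. For $j\in\{i,i+1\}$ put
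\[
r_{i,j}^2=C_\ep\,G_j\big(\e^S(|\na g_j|^2+|g_j-F_i|^2)\big).
\]
The event $\{|F_i-m_j|\le r_{i,j}\}$ belongs to $\sF_{u_i}$ and has $G_j$-probability at least $1-\ep$. By \eqref{over}, the events for $j=i$ and $j=i+1$ intersect. Thus $|m_i-m_{i+1}|\le r_{i,i}+r_{i,i+1}$.

Since $s_n\ge T$, we have $g_n=g$. Put $r_n^2=C_\ep G_n(\e^S|\na g_n|^2)$. By \eqref{over}, both $\{g\ge m\}$ and $\{g\le m\}$ meet $\{|g-m_n|\le r_n\}$. So $|m_n-m|\le r_n$, and
\begin{equation}\label{med}
|m_0-m|\le r_n+\sum_{i<n}(r_{i,i}+r_{i,i+1}).
\end{equation}

\emph{Step 3: integration in $\zeta$.} Let $\mathsf M(\d\zeta)=\int_{|z-x|\le s_0^\alpha}\varphi_{s_0}(x,z)\P^z(\d\zeta)\,\d z$. By \eqref{gauss} and \eqref{joint}, every measurable $\phi\ge0$ satisfies
\[
\int G_j\big(\e^S\phi(\,\cdot*\zeta)\big)\,\mathsf M(\d\zeta)\le C\delta^{-d/4}\,\E\phi(X),\qquad0\le j\le n .
\]
Use \eqref{del} for $r_{i,i}$ and \eqref{res} for $r_{i,i+1}$. It follows that each term on the right of \eqref{med} has squared $L^2(\mathsf M)$ norm at most $C\delta^{-2-d/4}\cD$. Also $\int\Var_{G_0}(g_0)\,\d\mathsf M\le C\cD$ by \eqref{short}, and $G_0(|g_0-m_0|^2)\le2\Var_{G_0}(g_0)$. Applying \eqref{reg} on $[0,s_0]$, we conclude that
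\[
\Var g(X)\le\E|g(X)-m|^2\le C\ep_\delta\|g\|_\infty^2+\e\int G_0(|g_0-m|^2)\,\d\mathsf M\le C\delta^{-4-d/4}\cD .
\]
Choose $\delta=(C_1\log(1/s))^{-2/\gamma}$ with $C_1$ large. This gives \eqref{WP} with $A=(8+d/2)/\gamma$, and Lemma \ref{gen}(1) completes the proof.
\end{proof}

\section{Proof of Theorem \ref{lower}}

\subsection{Construction of the drift}

The notation of Section 4 is no longer in use. Put $m=r+2>2$ and
\begin{gather*}
Q(u)=|u|^2+3u_2^2,\qquad V=Q^{m/2},\qquad j(u)=(1-u_2,u_1-1,0,\dots,0),\\
\Gamma=\{(1+\cos t,1+\sin t,0,\dots,0):t\in\R\},\qquad\cO=\{1<u_1<u_2,\ |u|<5/2\}.
\end{gather*}
The field $j$ generates the rotations about the axis of the circle $\Gamma$. We shall add to $\e^{-2V}$ a density concentrated near each dyadic dilate of $\Gamma$, and let that density rotate. It will exceed $\e^{-2V}$ only near an arc on which the rotation points inwards.

On $\Gamma\setminus\cO$ we have $\cos t\le0$ or $\sin t\le\cos t$. In the first case $Q\le17$, and in the second $Q\le4+4(1+2^{-1/2})^2<17$. At $t=\pi/2$ we have $Q=17$ and $\d Q/\d t=-2$. So we can fix $u^*\in\Gamma$ and $v_0$ with $17^{m/2}<v_0<V(u^*)$. The compact set $\Gamma\cap\{V\ge v_0\}$ then has a compact neighbourhood $D\subset\cO$. Let
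\[
F(u)=v_0+\Lambda\Big[\Big(1+\big((u_1-1)^2+(u_2-1)^2-1\big)^2+\sum_{i\ge3}u_i^2\Big)^m-1\Big].
\]
The bracket vanishes only on $\Gamma$ and grows faster than $V$. We can therefore fix $\Lambda$ so large that
\begin{equation}\label{FV}
F(u)-V(u)\ge c(1+|u|),\qquad u\notin D .
\end{equation}
Note that $\operatorname{div}j=0$ and $\<j,\na F\>=0$.

Let $\Psi(u)=|u|^2+\lambda u_2^2$. On $D$ we have $\<u,j\>=u_1-u_2<0$. For large $\lambda$ we also have $\frac12\<\na\Psi,j\>=u_1-u_2+\lambda u_2(u_1-1)>0$ on $D$. Fix such a $\lambda$, and then $\Omega>0$ so large that
\begin{equation}\label{in}
\<u,-\na F+\Omega j\>\le-1,\qquad\<\na\Psi,-\na F-\Omega j\>\le-1\qquad\text{on }D .
\end{equation}

Let $U_0$ be a smooth function equal to $V$ outside the unit ball, and let $j_0=0$. For $n\ge1$ put
\[
R_n=2^n,\qquad U_n(y)=R_n^mF(y/R_n),\qquad j_n(y)=\Omega R_n^{m-1}j(y/R_n).
\]
Define
\begin{gather*}
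\varrho=\sum_{n\ge0}\e^{-2U_n},\qquad w_n=\e^{-2U_n}/\varrho,\\
b=\sum_{n\ge0}w_n(-\na U_n+j_n),\qquad\hat b=\sum_{n\ge0}w_n(-\na U_n-j_n).
\end{gather*}
Since $U_n\ge v_0R_n^m$ for $n\ge1$, the series converge locally uniformly with all derivatives. The growth of $F$ also gives $\varrho\in L^1$. The field $\hat b$ will be the drift of the time-reversed process.

\begin{lem}\label{drift}
The drift $b$ satisfies \eqref{diss}, and $\<\na\Psi,\hat b\>(y)\le-c|y|^m+C$.
\end{lem}

\begin{proof}
If $u=y/R_n\notin D$, then \eqref{FV} gives $w_n(y)\le Cw_0(y)\exp(-2cR_n^m(1+|u|))$. As $\na F$ and $j$ grow polynomially,
\begin{equation}\label{neg}
\sum_{n\ge1:\ y\notin R_nD}w_n(y)(1+|y|)\big(1+|\na U_n(y)|+|j_n(y)|\big)\le Cw_0(y).
\end{equation}
Since $\sqrt2<|u|<5/2$ on $\cO$, the sets $R_n\cO$ are disjoint. So the indices missing from \eqref{neg} are $0$ and at most one other, and their total weight is at least $c$. For these indices and $|y|\ge1$, the form of $V$ and \eqref{in} give
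\[
\<y,-\na U_n+j_n\>\le-c|y|^m,\qquad\<\na\Psi,-\na U_n-j_n\>\le-c|y|^m,
\]
and $|\na U_n|+|j_n|\le C|y|^{m-1}$. The lemma follows by summing with the weights $w_n$.
\end{proof}

Thus $L=\frac12\Delta+b\cdot\na$ and $\hat L=\frac12\Delta+\hat b\cdot\na$ generate non-explosive diffusions $X$ and $\hat X$. They have positive continuous transition densities $p_t$ and $\hat p_t$.

\begin{lem}\label{dens}
The invariant probability measure of $X$ is proportional to $\varrho(y)\,\d y$. For fixed $x$ and $T$,
\begin{align}
p_t(x,y)&\ge c\varrho(y),\qquad T/8\le t\le T,\ y\in\R^d,\label{lo}\\
p_t(x,y)&\le C\varrho(y),\qquad t>0,\ |y-x|>2 .\label{up}
\end{align}
\end{lem}

\begin{proof}
We have $b+\hat b=\na\log\varrho$ and $\operatorname{div}(\varrho(b-\hat b))=0$. So $L$ and $\hat L$ are formally adjoint in $L^2(\varrho\,\d y)$. The duality of their Dirichlet kernels in balls gives, in the monotone limit,
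\[
\varrho(x)p_t(x,y)=\varrho(y)\hat p_t(y,x).
\]
Integration in $x$ proves invariance. Uniqueness follows from $p_t>0$.

By Lemma \ref{drift}, $\hat L\Psi\le-c\Psi^{1+r/2}+C$. As $r>0$, Jensen's inequality and comparison with an ODE give $\sup_y\E_y\Psi(\hat X_t)\le C(1+t^{-2/r})$. Hence there is a closed ball $B$ with $\P_y(\hat X_{t/2}\in B)\ge1/2$ for all $y$ and $t\ge T/8$. Therefore $\hat p_t(y,x)\ge\frac12\min_{y'\in B}\hat p_{t/2}(y',x)$, which proves \eqref{lo}.

Let $0\le f\in C_c^\infty$ vanish on $B(x,2)$. Extended by zero for $t\le0$, the function $P_tf(y)=\E_yf(X_t)$ is a nonnegative solution of $\partial_t=L$ on $\R\times B(x,2)$. The parabolic Harnack inequality gives $P_tf(x)\le CP_{t+1}f(y)$ for $y\in B(x,1)$, with $C$ independent of $t$. Integrating against $\varrho(y)\,\d y$ and using invariance, we get $P_tf(x)\le C\int f\varrho\,\d y$. This is \eqref{up}.
\end{proof}

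\subsection{Passages along a ring}

Let $\theta(u)$ be the angle about the axis of $\Gamma$, normalized by $\theta(u^*)=0$ and $\<j,\na\theta\>=1$. Then $\<\na F,\na\theta\>=0$. Put
\[
\cB=\{F\le v_0+\eta,\ |\theta|\le\theta_0\},\qquad\cS=\cB\cap\{F=v_0+\eta\}.
\]
For small $\eta,\theta_0>0$, the set $\cB$ is a short tube around $\Gamma$ at $u^*$, and $\cS$ is its lateral boundary. Fix $\eta,\theta_0$ so small that $V\ge v_0+2\eta$ on $\cB$. Then $\cB\subset D$ by \eqref{FV}.

From now on $n$ is large and $R=R_n$. Constants do not depend on $n$. On $R\cB$ we have $w_0\le\e^{-2\eta R^m}$. By \eqref{neg}, it follows that $b=-\na U_n+j_n+o(1)$ there, and that
\begin{equation}\label{tube}
\e^{-2U_n}\le\varrho\le2\e^{-2U_n},\qquad\<b(y),(\na\theta)(y/R)\>=\Omega R^{m-1}+o(1)>0\qquad\text{on }R\cB .
\end{equation}
Let $M=\int\e^{-2U_n}\,\d y$. Laplace's method gives $M=\exp(-(2v_0+o(1))R^m)$. If $\mathcal U\subset\cB$ is a fixed neighbourhood of $u^*$, finitely many rotations of $\mathcal U$ cover a neighbourhood of $\Gamma$. Since $F$ is invariant under these rotations,
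\begin{equation}\label{mass}
c_{\mathcal U}M\le\int_{R\mathcal U}\varrho\,\d y\le\int_{R\cB}\varrho\,\d y\le2M .
\end{equation}

For a path $\omega$ on $[0,T]$, let $O(\omega)=\int_0^T\1_{R\cB}(\omega_t)\,\d t$. Let $\cN$ be the set of paths that come within distance $1$ of $R\cS$. Put $\mathfrak p=R^rM$.

\begin{lem}\label{pass}
Let $\mathcal U\subset\cB$ be a compact neighbourhood of $u^*$. For large $n$,
\begin{gather}
\E_xO(X)^k\le CR^{-rk}\,\mathfrak p,\qquad2\le k\le3,\label{occ}\\
\P_x(X\text{ hits }R\mathcal U\text{ by time }T/4)\ge c\,\mathfrak p,\label{hit}\\
\P_x(X\in\cN)\le\e^{-\eta R^m/2}M .\label{side}
\end{gather}
\end{lem}

\begin{proof}
For $y\in R\cB$, It\^o's formula for $|X|^2$ and \eqref{diss} give $\E_y\int_0^T|X_t|^m\,\d t\le CR^2$. Since $|y|\ge R$ on $R\cB$, we get
\begin{equation}\label{kac}
\sup_{y\in R\cB}\E_yO(X)\le CR^{-r}.
\end{equation}
Also $\E_xO(X)\le CM$ by \eqref{up} and \eqref{mass}. The Markov property (Kac's moment formula) now gives \eqref{occ} for $k=2,3$, and interpolation gives the rest.

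By \eqref{lo} and \eqref{mass}, the expected time spent in $R\mathcal U$ before $T/4$ is at least $cM$. By the strong Markov property and \eqref{kac}, it is at most $CR^{-r}$ times the hitting probability. This proves \eqref{hit}.

Within distance $2$ of $R\cS$, both $U_n$ and $U_0$ are at least $(v_0+\eta/2)R^m$. So $\varrho\le C\e^{-(2v_0+\eta)R^m}$ there, by \eqref{neg}. Moreover $|b|\le CR^{m-1}$ there. Hence a path that has come within distance $1$ of $R\cS$ stays within distance $2$ for a time $R^{-m}$, with probability at least $1/2$. By \eqref{up},
\[
\P_x(X\in\cN)\le2R^m\int_0^{T+1}\P_x(\operatorname{dist}(X_t,R\cS)\le2)\,\d t\le CR^{m+d}\e^{-(2v_0+\eta)R^m},
\]
which implies \eqref{side}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
(1) Let $\psi$ be smooth, supported in $\cB$ and equal to $1$ near $u^*$. Put $f=\psi(\cdot/R)$. For either choice of $\mu$, Lemma \ref{dens} and \eqref{mass} give
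\[
\Var_\mu(f)\ge cM-CM^2,\qquad\mu(|\na f|^2)\le CR^{-2}M .
\]
Let $n\to\infty$.

(2) We use a winding number. Test functions concentrated on paths that wind around a closed curve were used by Eberle \cite{E} to disprove spectral gaps on loop spaces. We work on the convex set $E_x$ of paths starting at $x$. This does not change $\CC_p$, because every measure of finite entropy is carried by $E_x$.

Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\theta_0/2]$ and to $1$ on $[\theta_0/2,\infty)$, with $\vartheta(0)=1/2$. Put $\Theta(y)=\vartheta(\theta(y/R))\bmod1$ on $R\cB$, and $\Theta=0$ elsewhere. Near both ends of the tube, $\Theta=0$ modulo $1$. So $\Theta$ is a smooth map from $\R^d\setminus R\cS$ to $\R/\mathbb Z$. By scaling and \eqref{tube},
\begin{equation}\label{Th}
|\na\Theta|\le CR^{-1}\1_{R\cB},\qquad|\Delta\Theta|\le CR^{-2},\qquad\<b,\na\Theta\>\ge0 .
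\end{equation}

Let $\chi(\omega)=1\wedge\min_t\operatorname{dist}(\omega_t,R\cS)$. If $\chi(\omega)>0$, let $\tilde\Theta_t(\omega)$ be the continuous real lift of $\Theta(\omega_t)$ with $\tilde\Theta_0=0$, and put
\[
g(\omega)=\chi(\omega)\Big(1\wedge\Big|\int_0^T\tilde\Theta_t(\omega)\,\d t\Big|\Big).
\]
If $\chi(\omega)=0$, put $g(\omega)=0$. When $\chi(\omega)>0$ and $\omega'$ is close to $\omega$, the difference $\tilde\Theta_t(\omega')-\tilde\Theta_t(\omega)$ is the integral of $\na\Theta$ along the segment from $\omega_t$ to $\omega'_t$. So the slope of $\int_0^T\tilde\Theta_t\,\d t$ is at most $\int_0^T|\na\Theta(\omega_t)|\,\d t$. Since also $0\le g\le\chi$, we have everywhere
\[
|\na g|\le\1_{\cN}+CR^{-1}O .
\]
In particular $g$ is Lipschitz on $E_x$. By \eqref{occ} and \eqref{side}, uniformly in $p\in[3/2,2]$,
\begin{equation}\label{grad}
\|\na g\|_{L^{p'}(\P^x_T)}\le CR^{-1-r}\,\mathfrak p^{1/p'} .
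\end{equation}

We next bound the variance from below. Let $Z_t=\int_0^t\<\na\Theta(X_s),\d W_s\>$, stopped when $X$ comes within distance $1$ of $R\cS$. By Doob's inequality,
\[
\P_x\Big(\sup_{t\le T}|Z_t|>1/32\Big)\le CR^{-2}\,\E_xO(X)\le CR^{-2}M=o(\mathfrak p).
\]
Take $\mathcal U=\cB\cap\{1/4\le\vartheta\circ\theta\le3/4\}$. By Lemma \ref{pass}, with probability at least $c\,\mathfrak p$ the following all hold: $X\notin\cN$, $\sup|Z|\le1/32$, and $X$ hits $R\mathcal U$ at a time $\tau\le T/4$.

On this event, It\^o's formula and \eqref{Th} give $\tilde\Theta_t\ge\tilde\Theta_s-1/8$ for all $s\le t\le T$. In particular $\tilde\Theta\ge-1/8$. As $\tilde\Theta_\tau\in[1/4,3/4]+\mathbb Z$, this forces $\tilde\Theta_\tau\ge1/4$, and so $\tilde\Theta\ge1/8$ on $[\tau,T]$. Hence $\int_0^T\tilde\Theta_t\,\d t\ge T/16$ and $g(X)\ge1\wedge(T/16)$. On the other hand, $g(X)=0$ when $\sup_t|X_t|<R$, and this has probability at least $1/2$. Thus $\Var g(X)\ge c\,\mathfrak p$.

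Combine this with \eqref{grad}, Lemma \ref{gen}(2) and $\mathfrak p\ge\e^{-3v_0R^m}$. For all large $n$ and all $p\in[3/2,2]$,
\[
\CC_p(\P^x_T)\ge cR_n^{2r+2}\,\mathfrak p^{(2-p)/p}\ge cR_n^{2r+2}\exp\big(-2v_0(2-p)R_n^{r+2}\big).
\]
For $p=2$ this gives $\CC_2(\P^x_T)=\infty$. For $p<2$ close to $2$, choose $n$ with $R_n^{r+2}\le(2-p)^{-1}<R_{n+1}^{r+2}$ to obtain the stated bound. For the remaining $p$ it follows, after decreasing $c$, from $\CC_p\ge\CC_1>0$.
\end{proof}

\end{document}
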